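\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cnf}{\textsc{cnf}}
\newcommand{\reif}{\mathtt{reif}}
\newcommand{\live}{\mathtt{live}}
\newcommand{\opn}{\mathtt{open}}
\newcommand{\reach}{\mathtt{reach}}
\newcommand{\keep}{\mathtt{keep}}
\newcommand{\zone}{\mathtt{zone}}

\title{Reified costs: unit resolution simulates\\ theory propagation for difference logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
\textsc{smt} solvers treat atoms of the form $x-y\le c$ with a shortest path algorithm, which detects inconsistencies and fixes the entailed atoms. Given $m$ such atoms on $n$ integer or rational variables, with integer constants of absolute value at most $C$, we build a \cnf{} formula with $O(nm^2\log(nC))$ clauses on which unit resolution makes exactly these deductions, under every partial assignment of the atoms. The size thus depends on the constants only through their number of digits. For linear inequalities over the rationals whose coefficient vectors come from a fixed finite set, we show that a simulation of polynomial size exists if and only if each vector has at most two nonzero entries. The upper bounds rest on a reified counterpart of additive dynamic programming. Its size is polynomial in the number of rules, the number of steps allowed in a derivation, and the number of digits of the costs.
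\end{abstract}

\section{Introduction}

\subsection{Unit resolution}

When all the literals of a clause but one are false, unit resolution makes the last one true. It stops when nothing changes, or when a clause is falsified, in which case it is said to produce the empty clause.

Bailleux \cite{Bai10} observed that this process can be described by another formula, its \emph{reified counterpart}. For each variable $v$ and each date $i$, the counterpart has a variable $v_i^+$ which becomes true when $v$ has been fixed to \texttt{true} within $i$ steps, and a variable $v_i^-$ for the value \texttt{false}. He deduced that the failed literal rule can be replaced by polynomially many additional clauses. This raises the question of which other inference rules can be replaced in the same way.

To make the question precise, consider a set of \emph{input variables}. An \emph{assignment} is a set of input literals containing no two opposite literals, and a \emph{constraint} is a set of complete assignments, called its solutions. An assignment $I$ is \emph{consistent} if some solution contains it, and it \emph{entails} a literal if all the solutions containing $I$ contain this literal. A \cnf{} formula $\psi$, which may have auxiliary variables, is a \emph{propagator} for the constraint if
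\begin{itemize}
\item[(P1)] every solution extends to a model of $\psi$;
\item[(P2)] for every inconsistent assignment $I$, unit resolution on $\psi\wedge I$ produces the empty clause;
\item[(P3)] for every consistent assignment $I$, unit resolution on $\psi\wedge I$ fixes all the input literals entailed by $I$.
\end{itemize}
By (P1), a consistent assignment leads neither to the empty clause nor to any other input literal.

Unit resolution has the power of monotone Boolean circuits, up to a polynomial \cite{BKNW09,Bai11}. As a result, some efficient inference rules have no small propagator. This is the case for the matching algorithm of the \texttt{AllDifferent} constraint \cite{BKNW09} and for Gaussian elimination \cite{GK14}.

\subsection{Theory propagation}

In an \textsc{smt} solver, the input variables stand for arithmetic atoms, and the solutions are the combinations of truth values which some numerical point gives to these atoms. In \emph{difference logic}, the atoms have the form $x-y\le c$ or $x-y<c$. Take for instance
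\begin{equation}\label{eq:example}
\alpha:\ y-x\le 1000,\qquad \beta:\ z-y\le 2001,\qquad \gamma:\ x-z\le -3002 .
\end{equation}
The three atoms add up to $0\le -1$. So $\gamma$ must be set to \texttt{false} as soon as $\alpha$ and $\beta$ are true. Making all the deductions of this kind is called (exhaustive) \emph{theory propagation}. It amounts to looking for negative cycles in a graph, and it is done by a dedicated algorithm outside the \textsc{sat} solver \cite{NO05}.

There are three classical ways of translating such atoms into clauses. One may write the numerical variables in binary \cite{BLS02}, which has polynomial size but comes with no guarantee of propagation. One may write them in unary \cite{TTKB09}, and then the size grows with the magnitude of the constants. Or one may add new atoms and transitivity clauses \cite{SSB02}, whose number can be exponential. A direct use of reification has the same drawback as the last two: the dates $i$ of the variables $v_i^+$ become path lengths, and exponentially many of them can occur.

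\subsection{Contribution}

We will show that unit resolution can perform theory propagation on a formula of polynomial size.

\begin{theorem}\label{th:dl}
Consider $m$ atoms of difference logic in which $n\ge2$ variables occur, with integer constants of absolute value at most $C$, where $C\ge1$. The variables range either all over $\mathbb Z$ or all over $\mathbb Q$. One can build in polynomial time a propagator for these atoms which has $O(nm^2\log(nC))$ clauses of at most four literals.
\end{theorem}

Over the rationals, we determine all the fragments with fixed coefficients for which this is possible. Let $\Lambda$ be a finite set of integer vectors without zero entries. A \emph{$\Lambda$-atom} has the form $\lambda_1x_1+\dots+\lambda_kx_k\le c$ or $\lambda_1x_1+\dots+\lambda_kx_k<c$. Here $(\lambda_1,\dots,\lambda_k)\in\Lambda$, the $x_i$ are rational variables, not necessarily distinct, and $c$ is an integer written in binary.

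\begin{theorem}\label{th:dichotomy}
Fix $\Lambda$. If all its vectors have at most two entries, then a propagator for any given set of $\Lambda$-atoms can be built in polynomial time, with an exponent depending on $\Lambda$. Otherwise, for infinitely many $m$ there is a set of $m$ $\Lambda$-atoms, with bounded constants, all of whose propagators have size $m^{\Omega(\log m)}$.
\end{theorem}

The negative half adapts the argument of \cite{BKNW09}. The positive results come from one construction (Theorem~\ref{th:main}), which lets unit resolution compare the optimum of an additive dynamic program with a threshold, provided that optimal derivations have polynomially many steps. It also gives propagators of polynomial size for the constraint that a path in a decision diagram has cost at most $K$, with costs written in binary (Theorem~\ref{th:cost}).

The closest earlier results which we know of concern a single pseudo-Boolean constraint $\sum_i w_ix_i\le K$. Beimel and Weinreb \cite{BW06} gave monotone circuits of polynomial size for weighted threshold functions, and Bailleux, Boufkhad and Roussel \cite{BBR09} gave propagators of polynomial size. There, one sum has to be evaluated, which can be done by passing carries from the low digits to the high ones. Here we need the minimum of exponentially many sums, and we go from the high digits to the low ones.

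The construction combines three known ideas: scaling, as used in network algorithms \cite{Gab85}; the filtering of choices by their reduced costs \cite{FLM99}; and the treatment of large weights through truncations and residues, as in the study of threshold circuits \cite{GHR92}. A scaling algorithm computes a dual solution and subtracts it from the costs, which is not a monotone operation. In our construction, the dual solution appears only in the proof.

\section{Reified costs}

\subsection{Cost systems}

A \emph{cost system} $G$ has a finite set of \emph{states}, one of which is the \emph{goal} $t$, and a finite set of \emph{rules}. A rule
\[
r:\quad v\leftarrow u_1,\dots,u_k \qquad (0\le k\le 2)
\]
has a \emph{head} $v$ and \emph{premises} $u_i$, which are states. It also has an integer \emph{cost} $c(r)$, possibly negative, and a \emph{guard}, which is a possibly empty set of input literals. The goal is never a premise.

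A \emph{derivation} of $v$ is a finite tree whose root is a rule with head $v$ and whose subtrees are derivations of the premises of this rule, one for each premise. The nodes of the tree are its \emph{steps}, and its cost is the sum of the costs of its steps. A set $I$ of input literals \emph{enables} a rule if it contains its guard, and enables a derivation if it enables all its rules. In this section, $I$ is allowed to contain opposite literals. We want to decide whether $I$ enables a derivation of $t$ of cost at most $0$. Any other threshold can be subtracted from the costs of the rules with head $t$.

For example, the deduction made from (\ref{eq:example}) is the derivation of cost $0$ in the following system.
\begin{equation}\label{eq:system}
\begin{array}{l|cccc}
\text{rule} & x\leftarrow{} & y\leftarrow x & z\leftarrow y & t\leftarrow z\\ \hline
\text{guard} & \emptyset & \{\alpha\} & \{\beta\} & \emptyset\\
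\text{cost} & 0 & 1000 & 2001 & -3001
\end{array}
\end{equation}

The clauses of this section are written as implications, whose conclusion is always an auxiliary variable and whose conditions are input literals or auxiliary variables. We say that $I$ \emph{yields} a variable if this variable is obtained from $I$ by applying the implications from left to right. When $I$ is an assignment, these are exactly the auxiliary variables fixed by unit resolution on such a formula.

\subsection{The construction}

The formula $\reif(G,d,L)$ depends on two integers: a number of steps $d\ge2$, and a number of digits $L\ge1$ such that $|c(r)|<2^L$ for all the rules. It is made of layers $j=L,L-1,\dots,0$. Layer $j$ uses the rounded costs
\[
c_j(r)=\lceil c(r)/2^j\rceil ,
\]
and it adds them \emph{modulo} $Q=16d$. In the example, with $d=4$, $L=12$ and $Q=64$, four of the layers are as follows.
\[
\begin{array}{r|rrr|rrr}
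 & \multicolumn{3}{c|}{\text{rounded costs}} & \multicolumn{3}{c}{\text{sums modulo }64}\\
j & y\leftarrow x & z\leftarrow y & t\leftarrow z & \text{at } y & \text{at } z & \text{at } t\\ \hline
12 & 1 & 1 & 0 & 1 & 2 & 2\\
8 & 4 & 8 & -11 & 4 & 12 & 1\\
4 & 63 & 126 & -187 & 63 & 61 & 2\\
0 & 1000 & 2001 & -3001 & 40 & 57 & 0
\end{array}
\]

Although the rounded costs become large, their total stays between $0$ and $d$. Of course, an expensive derivation can also have a small total modulo $Q$. So each layer passes on to the next one only those rules, and roughly those residues, which take part in a derivation whose total looks small. We will see that, when no derivation has cost at most $0$, this filtering leaves the residues no room to wrap around. In the other case they may wrap around, but no harm is done, since the right answer is then positive.

Layer $j$ has a variable $\live_j(r)$ for each rule $r$. For each state $v$, it has variables $\opn_j(v,a)$, $\reach_j(v,a)$ and $\keep_j(v,a)$, where $a$ is always read modulo $Q$, and variables $\zone_j(v,b)$ for $0\le b\le15$. A last variable $s$ is the output.

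The \emph{initialization clauses} feed the first layer. For each rule $r$, with guard $\{\ell_1,\dots,\ell_h\}$, and each state $v$, they are
\begin{equation}\label{cl:init}
\ell_1\wedge\dots\wedge\ell_h\to\live_L(r),\qquad\qquad \opn_L(v,a)\quad(0\le a\le d).
\end{equation}

The \emph{deduction clauses} add the rounded costs. Take $0\le j\le L$, a rule $r: v\leftarrow u_1,\dots,u_k$, and residues $a_1,\dots,a_k$. Put $a=c_j(r)+a_1+\dots+a_k$, and let $B$ stand for the conjunction $\live_j(r)\wedge\bigwedge_{i=1}^k\reach_j(u_i,a_i)$. The clause is
\begin{equation}\label{cl:ded}
B\wedge\opn_j(v,a)\to\reach_j(v,a).
\end{equation}

The \emph{output clauses} recognize a total which is not positive. For $0\le j\le L$, they are
\begin{equation}\label{cl:out}
\reach_j(t,a)\to s\qquad(-d\le a\le0).
\end{equation}

The \emph{filtering clauses} start from a small positive total, and go back through the derivations which have produced it. For $1\le j\le L$, and with the notation of (\ref{cl:ded}) in the second line, they are
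\begin{gather}
\reach_j(t,a)\to\keep_j(t,a)\qquad(1\le a\le d),\label{cl:root}\\
B\wedge\keep_j(v,a)\to\keep_j(u_i,a_i)\quad(1\le i\le k),\qquad
B\wedge\keep_j(v,a)\to\live_{j-1}(r).\label{cl:filter}
\end{gather}

Finally, the \emph{transfer clauses} open, in the next layer, the residues which are close to twice a kept residue. For $1\le j\le L$, each state $v$ and $0\le b\le15$, they are
\begin{align}
\keep_j(v,bd+i)&\to\zone_j(v,b)&&(0\le i<d),\label{cl:zone}\\
\zone_j(v,b)&\to\opn_{j-1}(v,2bd+i)&&(-d\le i\le2d).\label{cl:open}
\end{align}

In each layer, a state contributes $O(d)$ clauses and a rule with $k$ premises contributes $O(Q^k)$ clauses. Suppose that $G$ has $N$ states and $R$ rules, of which $R_2$ have two premises. Then the number of clauses of $\reif(G,d,L)$ is
\begin{equation}\label{eq:size}
O\bigl(Ld\,(N+R+dR_2)\bigr).
\end{equation}

\subsection{What the formula computes}

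A \emph{potential} for $I$ is a map $p$ from the states to $[-2^L,2^L]\cup\{+\infty\}$ such that $p(t)>0$ and
\begin{equation}\label{eq:potential}
p(v)\le c(r)+p(u_1)+\dots+p(u_k)
\end{equation}
for every rule $r:v\leftarrow u_1,\dots,u_k$ enabled by $I$. By induction on derivations, a potential certifies that all the enabled derivations of $t$ have positive cost.

\begin{theorem}\label{th:main}
Let $G$ be a cost system, and let $d\ge2$ and $L\ge1$ be integers with $|c(r)|<2^L$ for every rule $r$. In $\reif(G,d,L)$, the following hold for every set $I$ of input literals.
\begin{itemize}
\item[(a)] If $I$ enables a derivation of $t$ with at most $d$ steps and cost at most $0$, then $I$ yields $s$.
\item[(b)] If $I$ has a potential, then $I$ does not yield $s$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of (a)]
Let $D$ be such a derivation. For a step $\nu$ of $D$, let $v(\nu)$ be its head, and let $A_j(\nu)$ be the sum of $c_j$ over the subtree rooted at $\nu$. Write $A_j$ for the value at the root. We have $c_j(r)<c(r)/2^j+1$, $c_0(r)=c(r)$ and $c_{j-1}(r)\in\{2c_j(r)-1,\,2c_j(r)\}$. Hence
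\begin{equation}\label{eq:A}
A_j<d,\qquad A_0\le0,\qquad 2A_j(\nu)-d\le A_{j-1}(\nu)\le2A_j(\nu).
\end{equation}
Call layer $j$ \emph{ready} if $A_j\ge-d$ and if $I$ yields $\live_j(r)$ for all the rules $r$ of $D$ and $\opn_j(v(\nu),A_j(\nu))$ for all its steps $\nu$. Layer $L$ is ready by (\ref{cl:init}), because $c_L(r)\in\{0,1\}$.

Suppose that layer $j$ is ready. Applying (\ref{cl:ded}) from the leaves to the root gives $\reach_j(v(\nu),A_j(\nu))$ for all $\nu$. If $A_j\le0$, then (\ref{cl:out}) gives $s$.

Otherwise $1\le A_j<d$ and $j\ge1$. Applying (\ref{cl:root}), and then (\ref{cl:filter}) from the root to the leaves, gives $\keep_j(v(\nu),A_j(\nu))$ for all $\nu$, and $\live_{j-1}(r)$ for all the rules of $D$. Write $A_j(\nu)\equiv bd+i\pmod Q$ with $0\le b\le15$ and $0\le i<d$. By (\ref{eq:A}), we have $A_{j-1}(\nu)\equiv2bd+i'\pmod Q$ for some $i'$ with $-d\le i'\le2d$. So (\ref{cl:zone}) and (\ref{cl:open}) give $\opn_{j-1}(v(\nu),A_{j-1}(\nu))$. Moreover $A_{j-1}\ge2-d$. Thus layer $j-1$ is ready.

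Since $A_0\le0$, the variable $s$ is obtained at layer $0$ at the latest.
\end{proof}

\begin{proof}[Proof of (b)]
Let $p$ be a potential. As $t$ is never a premise, we may replace $p(t)$ by $\min(p(t),1)$, so that $0<p(t)\le1$.

When $p(v)$ is finite, define the \emph{error} of the residue $a$ by
\[
e_j(v,a)=a-p(v)/2^j\ \in\ \mathbb R/Q\mathbb Z .
\]
For a real interval $J$, the notation $e_j(v,a)\in J$ means that $p(v)$ is finite and that the error has a representative in $J$. Next, consider an enabled rule $r:v\leftarrow u_1,\dots,u_k$ whose premises have finite potentials. Then $p(v)$ is finite too, and we define the \emph{slack}
\[
\delta_j(r)=c_j(r)+\bigl(p(u_1)+\dots+p(u_k)-p(v)\bigr)/2^j .
\]
This is a real number, which is not reduced modulo $Q$. From (\ref{eq:potential}), from $c_{j-1}(r)\le2c_j(r)$, and from the bound on $p$, we get respectively
\begin{equation}\label{eq:slack}
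\delta_j(r)\ge0,\qquad\delta_{j-1}(r)\le2\delta_j(r),\qquad\delta_L(r)\le4\le2d .
\end{equation}

Give truth values to the auxiliary variables as follows. The output $s$ is false, and
\[
\begin{array}{lcl}
\live_j(r) & \text{ is true iff } & r\text{ is enabled, and either some }p(u_i)=+\infty\text{ or }\delta_j(r)\le2d,\\
\opn_j(v,a) & \text{ is true iff } & p(v)=+\infty\text{ or }e_j(v,a)\in[-3d,4d],\\
\reach_j(v,a) & \text{ is true iff } & e_j(v,a)\in[0,4d],\\
\keep_j(v,a) & \text{ is true iff } & e_j(v,a)\in[0,d],\\
\zone_j(v,b) & \text{ is true iff } & e_j(v,bd)\in[-d,d].
\end{array}
\]
An input literal counts as true when it belongs to $I$. It is enough to check that all the implications hold, for then $I$ yields only true variables.

\emph{Initialization.} The clauses (\ref{cl:init}) hold because $\delta_L(r)\le2d$, and because $e_L(v,a)\in[-1,d+1]$ when $0\le a\le d$ and $p(v)$ is finite.

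\emph{Deduction.} Suppose that $B$ is true. Then $r$ is enabled, its premises have finite potentials, and $0\le\delta_j(r)\le2d$. Each $e_j(u_i,a_i)$ has a representative $\varepsilon_i\in[0,4d]$. Therefore $e_j(v,a)$ has the representative
\begin{equation}\label{eq:eps}
\varepsilon=\delta_j(r)+\varepsilon_1+\dots+\varepsilon_k\ \in\ [0,10d].
\end{equation}
If $\opn_j(v,a)$ is true, the same error also has a representative in $[-3d,4d]$. The two representatives differ by at most $13d<Q$, so they are equal. Hence $\varepsilon\in[0,4d]$, and $\reach_j(v,a)$ is true.

\emph{Output.} For $-d\le a\le0$, the error $e_j(t,a)$ has a representative in $[-d-1,0)$. Since $5d+1<Q$, it has none in $[0,4d]$. So the condition of (\ref{cl:out}) is false.

\emph{Filtering.} For $1\le a\le d$, we have $a-p(t)/2^j\in[0,d]$, which settles (\ref{cl:root}). In (\ref{cl:filter}), suppose that $B$ and $\keep_j(v,a)$ are true. The representative of $e_j(v,a)$ in $[0,d]$ must be the number $\varepsilon$ of (\ref{eq:eps}), because $10d<Q$. The terms of this sum are nonnegative, so each is at most $d$. Thus every $\keep_j(u_i,a_i)$ is true. Also $\delta_{j-1}(r)\le2d$ by (\ref{eq:slack}), so $\live_{j-1}(r)$ is true.

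\emph{Transfer.} If $e_j(v,bd+i)\in[0,d]$ and $0\le i<d$, then $e_j(v,bd)\in[-d,d]$, which is (\ref{cl:zone}). If $e_j(v,bd)\in[-d,d]$ and $-d\le i\le2d$, then
\[
e_{j-1}(v,2bd+i)=2e_j(v,bd)+i\in[-3d,4d],
\]
which is (\ref{cl:open}).
\end{proof}

A cost system is \emph{acyclic} if its states can be ordered so that the premises of each rule come before its head.

\begin{corollary}\label{cor:acyclic}
Let $G$ be an acyclic cost system in which every derivation has at most $d$ steps, $d\ge2$, and every cost has absolute value at most $C$, $C\ge1$. Let $L=\lfloor\log_2(dC)\rfloor+1$. Then a set $I$ yields $s$ in $\reif(G,d,L)$ if and only if it enables a derivation of $t$ of cost at most $0$. This function of $I$ has a monotone circuit of size linear in the length of $\reif(G,d,L)$.
\end{corollary}

\begin{proof}
One direction is Theorem~\ref{th:main}(a). For the other, suppose that no such derivation is enabled. Let $p(v)$ be the least cost of an enabled derivation of $v$, or $+\infty$ if there is none. The finite values are at most $dC<2^L$ in absolute value, so $p$ is a potential and Theorem~\ref{th:main}(b) applies.

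Now list the auxiliary variables layer by layer, from $L$ to $0$, with $s$ at the end. Within a layer, put first the variables $\live$ and $\opn$, then the variables $\reach$ in the order of the states, then the variables $\keep$ in the reverse order, and last the variables $\zone$. In every implication, the conclusion comes after the conditions. We obtain a circuit by taking an \textsc{and} gate for each implication, and an \textsc{or} gate for each auxiliary variable.
\end{proof}

\section{From reified costs to propagators}

\subsection{One test for each literal}

We pass from tests to propagators in the same way as \cite{Bai10} simulates the failed literal rule; see also \cite{BKNW09,Bai12}.

\begin{lemma}\label{lem:test}
Consider a constraint which has a solution. For each input literal $\ell$, let $\psi_\ell$ be a set of implications, with its own auxiliary variables and an output $s_\ell$. Suppose that, for every consistent assignment $I$ not containing $\overline\ell$, the set $I$ yields $s_\ell$ if and only if $I\cup\{\ell\}$ is inconsistent. Then $\bigwedge_\ell\bigl(\psi_\ell\wedge(\overline{s_\ell}\vee\overline\ell)\bigr)$ is a propagator.
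\end{lemma}

\begin{proof}
Given a solution $I$, make true exactly the auxiliary variables which it yields. Then the implications hold and $s_\ell$ is false for all $\ell\in I$, which proves (P1). The empty assignment is consistent, so an inconsistent assignment $I$ contains a consistent $J$ and a literal $\ell$ such that $J\cup\{\ell\}$ is inconsistent. Then $I$ yields $s_\ell$, and the clause $(\overline{s_\ell}\vee\overline\ell)$ is falsified, which proves (P2). Finally, if a consistent $I$ entails a literal $\overline\ell\notin I$, then it yields $s_\ell$ and the same clause fixes $\overline\ell$, which proves (P3).
\end{proof}

For arithmetic atoms, each input literal expresses an inequality, strict or not. An assignment is consistent exactly when its inequalities have a common solution.

\subsection{Difference logic}

\begin{proof}[Proof of Theorem~\ref{th:dl}]
Each literal expresses $v-u\le c$ or $v-u<c$ for some variables $u,v$. Represent it by an arc from $u$ to $v$. Its weight is $c$ over $\mathbb Z$ and $nc$ over $\mathbb Q$, and in both cases we subtract $1$ if the inequality is strict. The weights are integers of absolute value at most $W=nC+1$.

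A set of literals is inconsistent if and only if its arcs contain a simple cycle of negative weight. Over $\mathbb Z$, this is the usual criterion. Over $\mathbb Q$, the usual criterion asks for a simple cycle whose constants have a negative sum, or have sum zero with at least one strict inequality. This is the same condition, since a simple cycle has at most $n$ arcs.

Fix a literal $\ell$, whose arc goes from $u$ to $v$ and has weight $w$. The system $G_\ell$ generalizes (\ref{eq:system}). Its states are the $n$ variables and $t$, and its rules are
\begin{itemize}
\item $v\leftarrow{}$, with cost $0$ and empty guard;
\item $z\leftarrow y$, with cost $w'$ and guard $\{e\}$, for each literal $e$ whose arc goes from $y$ to $z$ with weight $w'$;
\item $t\leftarrow u$, with cost $w+1$ and empty guard.
\end{itemize}
Let $\psi_\ell=\reif(G_\ell,n+1,L)$, where $L$ is the least integer such that $2^L>nW+1$. We check the hypothesis of Lemma~\ref{lem:test}. Let $I$ be consistent, with $\overline\ell\notin I$.

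If $I\cup\{\ell\}$ is inconsistent, it has a negative simple cycle, which must use the arc of $\ell$. The rest of the cycle is a path from $v$ to $u$ with at most $n-1$ arcs and weight at most $-w-1$. It gives an enabled derivation of $t$ with at most $n+1$ steps and cost at most $0$. So $I$ yields $s_\ell$.

If $I\cup\{\ell\}$ is consistent, its graph has no negative cycle. Let $\pi(z)$ be the least weight of a walk ending at $z$ in this graph, the empty walk being allowed. Then $-nW\le\pi(z)\le0$, and $\pi(z)\le\pi(y)+w'$ for each arc of this graph going from $y$ to $z$ with weight $w'$. Put $p(z)=\pi(z)-\pi(v)$ and $p(t)=1$. Condition (\ref{eq:potential}) is clear for the first two kinds of rules. For the third, it reads $\pi(v)\le\pi(u)+w$, which is the inequality for the arc of $\ell$. So $p$ is a potential, and $I$ does not yield $s_\ell$.

We have $n\le2m$, and no rule has two premises. By (\ref{eq:size}), each of the $2m$ formulae $\psi_\ell$ has $O(nm\log(nC))$ clauses, and these have at most four literals.
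\end{proof}

\subsection{Two variables per inequality}

With general coefficients, a contradiction is a positive combination of inequalities rather than a plain sum. The minimal ones are organized around at most two cycles, as in Shostak's method \cite{Sho81}. We use this fact to show that polynomially many multipliers and partial sums are enough.

\begin{proof}[Proof of the first part of Theorem~\ref{th:dichotomy}]
Let $n$ be the number of variables. Each literal $e$ expresses $f_e\le c_e$ or $f_e<c_e$, where the linear form $f_e$ involves at most two variables. The nonzero coefficients of these forms belong to a finite set of integers $\Gamma$ which depends only on $\Lambda$. Define
\begin{itemize}
\item $P$, the set of the numbers $\pm g_1\cdots g_i$ with $0\le i\le n$ and $g_1,\dots,g_i\in\Gamma$;
\item $M$, the set of the positive sums of at most four elements of $P$;
\item $\Phi$, the set of the linear forms which involve at most four variables, and in which each coefficient is a sum of at most four terms $\mu g$ with $\mu\in M$ and $g\in\Gamma$. The zero form is included.
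\end{itemize}
We have $|P|\le2(n+1)^{|\Gamma|}$. So the three sets have polynomial size, and the numbers involved have $O(n)$ digits.

Let $G$ be the system whose states are $t$ and the pairs $(f,i)$ with $f\in\Phi$ and $0\le i\le n+1$. Its rules are
\begin{itemize}
\item $(0,0)\leftarrow{}$, with cost $0$ and empty guard;
\item $(f+\mu f_e,i+1)\leftarrow(f,i)$, with guard $\{e\}$, for each literal $e$ and each $\mu\in M$, whenever both states exist; the cost is $(n+1)\mu c_e$, minus $1$ if $e$ is strict;
\item $t\leftarrow(0,i)$, with cost $1$ and empty guard.
\end{itemize}
This system is acyclic, and its derivations have at most $n+3$ steps.

Call a positive combination $\sum\mu_ee$ of literals \emph{contradictory} if $\sum\mu_ef_e=0$ and either $\sum\mu_ec_e<0$, or $\sum\mu_ec_e=0$ and one of the literals is strict. A derivation of $t$ describes a combination with at most $n+1$ terms and with $\sum\mu_ef_e=0$. If $h$ of the terms are strict, its cost is $(n+1)\sum\mu_ec_e-h+1$. Since $\sum\mu_ec_e$ is an integer and $0\le h\le n+1$, this cost is at most $0$ exactly when the combination is contradictory. In particular, a consistent assignment enables no derivation of $t$ of cost at most $0$.

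Conversely, let $I$ be inconsistent. By Motzkin's transposition theorem \cite{Sch86}, a system of strict and non-strict inequalities without rational solution has a contradictory combination. The cone $\{\mu\in\mathbb Q^I:\mu\ge0,\ \sum\mu_ef_e=0\}$ is generated by its vectors whose support is a minimal linearly dependent family of forms. Decompose the contradictory combination into such vectors. Either one of them has $\sum\mu_ec_e<0$, or they all have $\sum\mu_ec_e=0$ and one of them uses a strict literal. So there is a contradictory combination whose support $S\subseteq I$ is minimally dependent. We show that a multiple of it is described by a derivation.

Let $k=|S|$, and let $q$ be the number of variables occurring in the forms of $S$. These forms have rank $k-1$, so $k\le q+1\le n+1$. Let $H$ be the bipartite graph which joins each $e\in S$ to the variables of $f_e$. It has at most $2k$ edges, and it is connected because $S$ is minimal. Hence its cycle space over $\mathbb F_2$ has dimension at most $2k-(k+q)+1\le2$.

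\emph{The multipliers.} In the $k\times q$ matrix of coefficients, keep $k-1$ independent columns. By Cramer's rule, we can scale the combination so that $\mu_e$ is the absolute value of the determinant obtained by deleting row $e$. The nonzero terms of this determinant belong to $P$, and they correspond to the perfect matchings of a subgraph of $H$. The symmetric differences of these matchings with a fixed one are distinct elements of the cycle space. So there are at most four terms, and $\mu_e\in M$.

\emph{The partial sums.} Every variable of $H$ has degree at least $2$, since it cancels. The sum of these degrees is at most $2k\le2q+2$. So all of them are at most $4$, and at most two variables have degree more than $2$. Deleting those variables leaves a disjoint union of paths and cycles. List the literals of $S$ one component after the other, following each path or cycle. In a partial sum of the forms $\mu_ef_e$, a variable can have a nonzero coefficient only if it occurs both in a literal already listed and in a literal not yet listed. This is possible only for the deleted variables, and for at most two variables of the current component. Thus all the partial sums belong to $\Phi$.

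We have shown that an assignment is inconsistent if and only if it enables a derivation of $t$ of cost at most $0$. Let $G_\ell$ be obtained from $G$ by removing $\ell$ from the guards. Corollary~\ref{cor:acyclic}, applied to $G_\ell$, gives the formula $\psi_\ell$ required by Lemma~\ref{lem:test}.
\end{proof}

\subsection{Three variables per inequality}

\begin{proof}[Proof of the second part of Theorem~\ref{th:dichotomy}]
Let $(\lambda_1,\dots,\lambda_k)\in\Lambda$ with $k\ge3$. Fix a variable $o$, and write
\[
F(x,y,z)=\lambda_1x+\lambda_2y+\lambda_3z+(\lambda_4+\dots+\lambda_k)\,o .
\]
Both $F(x,y,z)\le c$ and $F(x,y,z)\ge c$ are expressed by literals. We only use non-strict inequalities, so no two of our literals are opposite.

Impose $F(o,o,o)=0$. If $\sum\lambda_i\ne0$, this forces $o=0$. Otherwise, the atoms are unchanged when the same number is added to all the variables, so we may assume $o=0$ when deciding consistency. A non-strict bound on a variable $x$ is now expressed by a bound on $F(o,o,x)$. The relation $z=x+y$ is expressed, with two new variables $x'$ and $y'$, by
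\[
F(x',o,x)=0,\qquad F(o,y',y)=0,\qquad F(x',y',z)=0 .
\]

Take a variable $x_e$ for each edge $e$ of $K_{n,n}$. With $\Theta(n^2)$ literals and bounded constants, we can express that all the $x_e$ are nonnegative and that they add up to $1$ at each vertex. Let $I_0$ be the set of these literals, and let $\ell_e$ express $x_e\le0$. Consider the atoms of all these literals. For a set $X$ of edges, Birkhoff's theorem shows that $I_0\cup\{\ell_e:e\in X\}$ is inconsistent if and only if $K_{n,n}-X$ has no perfect matching.

For any \cnf{} formula $\psi$, a monotone circuit of size polynomial in that of $\psi$ reads the set of literals of an assignment and decides whether unit resolution produces the empty clause \cite{BKNW09,Bai11}. A propagator therefore gives a monotone circuit for the above property of $X$. Exchanging its \textsc{and} and \textsc{or} gates, and its constants, gives a monotone circuit which decides whether a subgraph of $K_{n,n}$ has a perfect matching. By Razborov's theorem \cite{Raz85}, such a circuit has size $n^{\Omega(\log n)}$.
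\end{proof}

\subsection{Cost constraints}

So far, a cheap derivation has been the reason for a contradiction. In constraint programming it is often what one requires. For instance, the \texttt{cost-regular} constraint \cite{DPR06} with an upper bound asks that the input variables spell a path of cost at most $K$ in a layered graph. This is a cost system with one state for each node and one rule for each arc. Weighted ordered decision diagrams and pseudo-Boolean constraints are of the same kind.

\begin{theorem}\label{th:cost}
Let $G$, $d$ and $C$ be as in Corollary~\ref{cor:acyclic}, and suppose that no derivation of $t$ has two opposite literals among its guards. Consider the constraint whose solutions are the complete assignments which enable a derivation of $t$ of cost at most $0$. A propagator for it can be built in time polynomial in the size of $G$, the number of input variables, $d$ and $\log C$.
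\end{theorem}

\begin{proof}
For an assignment $J$, let $J^*$ be the set of the input literals whose opposite is not in $J$. Then $J$ is consistent if and only if $J^*$ enables a derivation of $t$ of cost at most $0$. Indeed, a solution containing $J$ is included in $J^*$. Conversely, the guards of such a derivation form, together with $J$, an assignment all of whose completions are solutions. So the circuit of Corollary~\ref{cor:acyclic}, evaluated on $J^*$, decides whether $J$ is consistent. If it rejects $\emptyset^*$, the empty clause is a propagator.

Otherwise, for each literal $\ell$, let $\psi_\ell$ have a variable $z_g$ for each gate or input $g$ of this circuit, meaning that $g$ has value $0$. The implications are $\overline e\to z_e$ for each input literal $e$; the unit clause $z_{\overline\ell}$; $z_{g'}\to z_g$ for each argument $g'$ of an \textsc{and} gate $g$; and $\bigwedge_{g'}z_{g'}\to z_g$ for each \textsc{or} gate $g$, where $g'$ ranges over the arguments of $g$. Let $s_\ell$ be the variable of the output gate. By induction on the gates, an assignment $I$ not containing $\overline\ell$ yields $s_\ell$ if and only if the circuit rejects $(I\cup\{\ell\})^*$. Lemma~\ref{lem:test} concludes.
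\end{proof}

\section{Concluding remarks}

We have shown that the inference rule of difference logic solvers, like the failed literal rule, can be replaced by polynomially many clauses. In particular, let $\psi$ be the propagator of Theorem~\ref{th:dl}, and consider a clause over the given atoms which is valid in the theory. Unit resolution refutes its negation in the presence of $\psi$, so the clause, or a subclause, has a resolution derivation of polynomial size from $\psi$. Hence any resolution refutation which uses theory lemmas over the given atoms becomes, at polynomial cost, a purely propositional one.

For acyclic systems, even the dependence on the number of digits can be removed. Given a rational vector $w$ with $R$ entries and an integer $d$, the algorithm of Frank and Tardos \cite{FT87} computes in polynomial time an integer vector $w'$ with $O(R^3+R^2\log d)$ digits per entry, such that $w\cdot b$ and $w'\cdot b$ have the same sign for every integer vector $b$ with $\|b\|_1\le d$. The cost of a derivation is such a product. So the circuits of Corollary~\ref{cor:acyclic} and the propagators of Theorem~\ref{th:cost} can be given a size whose bound does not depend on the costs at all.

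Our guarantees concern assignments of the input variables. We make no claim about the completeness of unit resolution once a solver has branched on auxiliary variables, nor about the practical efficiency of these formulae. Two questions remain. Does the first part of Theorem~\ref{th:dichotomy} still hold when the coefficients, and not only the constants, are arbitrary numbers written in binary? And can the $2m$ tests of Theorem~\ref{th:dl} share their work, so as to give a substantially smaller propagator?

\end{document}
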